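# Trading Computation for Patients in Regression-Based Learning of Sparse Dynamic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Error bounds for penalized Q- and A-learning can grow exponentially, or faster, in the number $T$ of stages. We show that the growth rate depends on how much computation is spent. Consider a sequentially randomized trial with known allocation probabilities bounded away from zero, bounded outcomes, and $J$ bounded, well-conditioned features per stage. Suppose that only the optimal treatment contrasts are sparse and linear. For every $\delta>0$ we construct a calibrated A-learning procedure that attains regret $\varepsilon$ with $O(T^3e^{\delta T}\varepsilon^{-2}\log JT)$ patients, in time polynomial in $J$ and the sample size. For sub-exponential features, the exponent of $J$ is of order $\delta^{-3}$ up to logarithms and does not depend on the sparsity. If the entire optimal Q-functions are sparse and linear, an exponent of order $\delta^{-1}$ suffices. We prove that order $\delta^{-1}$ is necessary for statistical query procedures, using two-treatment trials whose sparsity and condition number are polynomial in $1/\delta$. On these same trials, exhaustive search needs only polynomially many patients in $T$ and $\log J$. The trade-off is thus determined up to constants in the exponent for Q-function models, and up to a polynomial gap for contrast models.

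*Key words and phrases.* A-learning, backward induction, calibration, curse of horizon, statistical queries.

## 1. Introduction

Care for a chronic illness consists of many decisions, each made in light of how the patient has responded so far. A dynamic treatment regime (DTR) specifies all of these decisions as functions of the accumulated history. Sequentially randomized trials supply data from which a good DTR can be estimated, but the number of possible treatment sequences is exponential in the number of stages.

Direct methods estimate the value of a DTR by inverse probability weighting and inherit this exponential growth through the weights (Zhao et al. (2015)). Indirect methods fit one regression per stage. Q-learning models the whole conditional mean outcome (Murphy (2005)), whereas A-learning models only the contrasts between treatments (Murphy (2003), Robins (2004), Blatt, Murphy and Zhu (2004)).

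For high-dimensional covariates, Shi et al. (2018) combined A-learning with the Dantzig selector. Oh, Qian and Cheung (2022) analyzed $l_1$-penalized Q- and A-learning with any number $T$ of stages. Their stage-$t$ constants contain $((T-t)!)^2$ and a factor of order $S^t$, where $1/S$ is a lower bound on the allocation probabilities. Their bounds therefore leave open whether a correct sparse contrast model, fitted by a tractable algorithm, helps with long horizons at all.

Known positive results use stronger assumptions or unrestricted computation. Cheng, Chen and Wang (2026) allow many stages under exactly linear upstream conditional means. Tkachuk, Weisz and Szepesvári (2024) and Zheng (2026) require a linear Q-function for *every* regime. Xie and Jiang (2021) model only the optimal Q-function, but they need strong coverage and enumerate the model class.

The lower bounds of Wang, Foster and Kakade (2021) and Jia et al. (2024) are information-theoretic. Kane et al. (2022) prove computational hardness for a learner that must explore with a simulator. None of these results gives an exchange rate between computing time and sample size in a fixed trial.

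We study this exchange rate for bounded outcomes and $J$ bounded, well-conditioned features per stage.

- **Contrast models (Theorem 1).** Suppose the allocation probabilities are known and the optimal contrasts are sparse and linear. The main effects and transitions are arbitrary. Then every exponential base above one is attainable in polynomial time. For sub-exponential features, the exponent of $J$ does not depend on the sparsity.
- **Q-function models (Theorem 2).** If the optimal Q-functions are sparse and linear, time $J^{q+O(1)}$ reduces the exponential factor in the sample size to $(eS)^{2T/q}$.
- **Necessity (Theorem 3).** With two treatments, and sparsity and condition number polynomial in $q$, every statistical query procedure of cost $J^q$ needs effective sample size $e^{\Omega(T/q)}$. Exhaustive search needs $O(T^5\log JT)$ patients on the same family.

Several ingredients are borrowed. The calibration loop follows Hébert-Johnson et al. (2018), with polynomial tests as in Gopalan et al. (2022). Propagating errors in $L^q$ goes back to Munos (2007), and replacing a search over linear rules by polynomial approximation to Kalai et al. (2008). Our hard trials build on the games of Weisz, Szepesvári and György (2022) and Kane et al. (2022), whose values are polynomials in a hidden sign vector. The final orthogonality argument is that of Blum et al. (1994).

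Section 2 describes calibrated A-learning and Section 3 bounds its error. Section 4 treats Q-learning, Section 5 gives the lower bound, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. Calibrated A-learning with $l_1$-penalization

We observe $n$ independent trajectories $(O_1,A_1,\dots,O_T,A_T,O_{T+1})$. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$, and the outcome $Y_t$ is a function of $H_{t+1}$. Throughout we assume consistency, sequential ignorability and
$$p_t(a\mid h):=P(A_t=a\mid H_t=h)\ge 1/S,\qquad S\ge2 .$$
Each stage therefore has at most $S$ treatments, numbered from $1$.

Let $V(\pi)=E_\pi\sum_tY_t$ be the value of a DTR $\pi$, and let $\pi^o$ be optimal. Write $Q_t^o$ for the optimal Q-functions, and put
$$V_t^o=\max_aQ_t^o(\cdot,a),\qquad g_t^o=V_t^o-Q_t^o,\qquad U_t^o=Q_t^o-\sum_ap_t(a\mid\cdot)Q_t^o(\cdot,a).$$
The $L^k$ norm under the trial distribution is $\|\cdot\|_k$. At stage $t$ we have a vector $\Phi_t(h,a)$ of at most $J$ features $\phi_{tj}$, where $J\ge2$, with Gram matrix $\Sigma_t=E\Phi_t\Phi_t^{\mathsf T}$. The letters $c$ and $C$ denote positive absolute constants.

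**Access to the data.** A *statistical query procedure* with tolerance $\zeta$ submits functions $f$ of one trajectory with $|f|\le1$. It receives numbers $\hat Ef$ within $\zeta$ of $Ef$ (Kearns (1998)). We call $\zeta^{-2}$ its *effective sample size*. If it makes $m$ queries, we call $m\zeta^{-2}$ its *cost*.

Suppose the queries come in $m'$ adaptive rounds. Answer each round by sample means over $\lceil2\zeta^{-2}\log(2m/\alpha)\rceil$ fresh patients. By Hoeffding's inequality, all answers are valid with probability at least $1-\alpha$.

The *Dantzig selector at level $z$* for a response $Z$ (Candès and Tao (2007)) minimizes $\|\theta\|_1$ subject to $\|\hat\Sigma_t\theta-\hat E[Z\Phi_t]\|_\infty\le3z$.

**Pseudo-outcomes.** The *blip* of a function $f(h,a)$ is $f(h,a)-f(h,1)$. Let $B_t$ be the blip of $Q_t^o$. Given working blips $u_t$, with $u_t(\cdot,1)=0$, put $g_t=\max_au_t(\cdot,a)-u_t$ and
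$$\tilde Y_t=\sum_{r\ge t}Y_r+\sum_{r>t}g_r(H_r,A_r),\qquad \tilde Q_t(h,a)=E[\tilde Y_t\mid H_t=h,A_t=a].$$
The *residual* is $\rho_t(h,a)=\tilde Q_t(h,a)-\tilde Q_t(h,1)-u_t(h,a)$. When $p_t$ is known, its correlation with any $\chi(H_t)$ is estimable without a main effect model:
$$E[\chi\rho_t(H_t,a)]=E\Big[\chi\Big\{\Big(\frac{1_{A_t=a}}{p_t(a\mid H_t)}-\frac{1_{A_t=1}}{p_t(1\mid H_t)}\Big)\tilde Y_t-u_t(H_t,a)\Big\}\Big].\tag{2.1}$$

**The algorithm.** Divide the stages into $\lceil T/L\rceil$ consecutive blocks of at most $L$ stages, and process the blocks backward. An error level $x$ starts at $x_0$ and is multiplied by $G$ after each block. The constants $x_0,G,q,\Lambda,\kappa_t,N_0,\gamma$ and the Dantzig levels are specified in Appendix A. On the block $\{t_1,\dots,t_2\}$ do the following.

1. *Pilot.* For $t=t_2,\dots,t_1$, compute the Dantzig selector $\tilde\theta_t$ for the response $\tilde Y_t$. Let $\tilde u_t$ be the blip of $\Phi_t^{\mathsf T}\tilde\theta_t$, and set $u_t=\tilde u_t$.
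2. *Calibration.* Look for a stage $t$ in the block, a treatment $a\ne1$ and a stage-$t$ test $\chi$ with $|\hat E[\chi\rho_t(H_t,a)]|>2\gamma x$. Add $\pm\gamma x\chi$ to $u_t(\cdot,a)$, using the sign of the estimate, and clip the result to $\tilde u_t(\cdot,a)\pm\kappa_tx$. Rebuild the tests and pseudo-outcomes, and repeat until no such test exists.
3. *Projection.* Let $u_t^c=u_t-\sum_ap_t(a\mid\cdot)u_t(\cdot,a)$. Fit $u_t^c$ by least squares over $\|\theta-\tilde\theta_t\|_1\le\Lambda x$, and keep the $s$ coefficients of largest magnitude. Call the result $\hat\theta_t$, and replace $u_t$ by the blip of $\Phi_t^{\mathsf T}\hat\theta_t$.

The estimated DTR is $\hat\pi_t(h)\in\arg\max_a\Phi_t(h,a)^{\mathsf T}\hat\theta_t$.

A *stage-$t$ test* is a product of four factors, each bounded by one:

- a product of at most $q-1$ terms $\phi_{rj}(H_r,a)$ or $(u_r-\tilde u_r)(H_r,a)/(\kappa_rx)$, with $t_1\le r\le t$ and any $j$ and $a$;
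- the weight $\prod_{r=t'}^{t-1}\{Sp_r(A_r\mid H_r)\}^{-1}$, for some $t_1\le t'\le t$;
- either $1$ or $p_t(a\mid H_t)$, for some $a$;
- the indicator of one value of the *label*.

The label records the treatments $A_r$ for $t_1\le r<t$. For $t_1\le r\le t$ it also records a maximizer of $u_r(H_r,\cdot)$ and the integers $\min\{\lfloor g_r(H_r,a)/x\rfloor,N_0\}$.

## 3. Generalization error bounds for A-learning

### 3.1. Relationship between value and residuals

Murphy (2005) showed that $V(\pi^o)-V(\pi)=\sum_tE_\pi g_t^o(H_t,A_t)$. Hence, if $\pi_t$ maximizes $f_t(h,\cdot)$,
$$V(\pi^o)-V(\pi)\le2\sum_t\|U_t^o-f_t\|_\infty ,\tag{3.1}$$
and the same holds with $Q_t^o$ in place of $U_t^o$.

To follow errors from one stage to the next, define $\Delta_{T+1}=0$ and
$$\Delta_t=V_t^o(H_t)-E[\tilde Y_t+g_t(H_t,A_t)\mid H_t],\qquad \Gamma_t(a)=E[\Delta_{t+1}\mid H_t,A_t=a].$$
We omit the argument $H_t$ when it is clear.

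**Lemma 1.** *Let $\bar\rho_t=\sum_ap_t(a)\rho_t(a)$. For any working blips and every treatment $a$,*
$$B_t(a)-u_t(a)=\Gamma_t(a)-\Gamma_t(1)+\rho_t(a),\tag{3.2}$$
$$\Delta_t=\Gamma_t(a)+\rho_t(a)-\bar\rho_t+g_t^o(a)-g_t(a).\tag{3.3}$$
*Consequently,*
$$|\Delta_t|\le E[|\Delta_{t+1}|\mid H_t]+\max_a|g_t^o(a)-g_t(a)|.\tag{3.4}$$

*Proof.* We have $\tilde Y_t=Y_t+\tilde Y_{t+1}+g_{t+1}$, so the Bellman equation gives $\Gamma_t=Q_t^o-\tilde Q_t$. This proves (3.2). Next,
$$E[\tilde Y_t+g_t\mid H_t]=\tilde Q_t(1)+\bar\rho_t+\max_{a'}u_t(a')=\tilde Q_t(a)-\rho_t(a)+\bar\rho_t+g_t(a).$$
Subtracting this from $V_t^o=Q_t^o(a)+g_t^o(a)$ gives (3.3). Averaging (3.3) under $p_t$ gives (3.4). ∎

Iterating (3.4) loses a constant factor at every stage. Identity (3.3) avoids this loss if we follow the optimal treatments for an upper bound and the fitted treatments for a lower bound. The optimal treatments are unknown. The tests are designed so that their span contains a polynomial approximation to the corresponding inverse probability weights.

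### 3.2. Quality of the estimated DTR

We assume the following at every stage.

(A1) $|Y_t|\le1$ and $|\phi_{tj}|\le1$.

(A2) The smallest eigenvalue of $\Sigma_t$ is at least $\tau\in(0,1]$.

(A3) $E[\Phi_t\mid H_t]=0$, and $\|U_t^o-\Phi_t^{\mathsf T}\theta_t\|_\infty\le\omega$ for some $s$-sparse $\theta_t$ with $\|\theta_t\|_1\le1$.

(A4) $\|\Phi_t^{\mathsf T}v\|_k\le bk\|v\|_2$ for every $k\ge2$ and every $2s$-sparse $v$.

**Theorem 1.** *Suppose that (A1)–(A4) hold and the $p_t$ are known. Fix an integer $L\ge1$ and put $G=CS^2L^5b/\sqrt\tau$. There exist $q\le CS^2L^3$ and $K=K(L,S,s/\tau)$, polynomial in $s/\tau$, with the following property.*

*Let $\varepsilon\in(0,1]$ and $\omega\le\varepsilon/(KG^{T/L})$. Run with tolerance $\varepsilon/(KTG^{T/L})$, calibrated A-learning makes at most $KTJ^q$ queries in at most $KT$ rounds. It returns a DTR that uses at most $s$ features per stage and satisfies*
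$$V(\pi^o)-V(\hat\pi)\le\varepsilon .$$
*Hence, after enlarging $K$, the same guarantee holds with probability at least $1-\alpha$ from*
$$n\ge KT^3G^{2T/L}\varepsilon^{-2}\log(JT/\alpha)$$
*patients, using $J^q\,\mathrm{poly}(n,T,J,K)$ arithmetic operations.*

**Remarks.**

1. Given $\delta\in(0,1)$, take $L=\lceil C\delta^{-1}\log\{2Sb/(\delta\sqrt\tau)\}\rceil$. Then $G^{2T/L}\le e^{\delta T}$. For fixed $S$, $b$ and $\tau$, the exponent $q$ is $O(\delta^{-3}\log^3(2/\delta))$, whatever the sparsity.
2. Assumption (A4) holds with a constant $b$ for sub-exponential features. Under (A1) it always holds with $b=\sqrt s$. The exponent is then polylogarithmic in $s$, whereas enumerating supports takes time about $J^s$.
3. No Markov property is assumed. Nothing is assumed about the form of the main effects, or about the contrasts of nonoptimal regimes.
4. The improvement over Oh, Qian and Cheung (2022) concerns $T$. They allow unbounded errors, measure approximation error in $L^2$, and obtain faster rates in $n$ under a margin condition. Theorem 1 does none of these, and its constant $K$ is very large.

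## 4. Calibrated Q-learning with $l_1$-penalization

When the main effects are also modeled, the stages can be calibrated one at a time. We replace (A3) and (A4) by the following assumption, in which the features need not be centered.

(B) $Q_t^o=\Phi_t^{\mathsf T}\theta_t$ for some $s$-sparse $\theta_t$ with $\|\theta_t\|_1\le1$.

Fix an even $q\ge2$, and put
$$\kappa=32s/\tau,\qquad \gamma=\frac1{2q(2\kappa)^q},\qquad r_t=\frac{\varepsilon}{3q}(eS)^{-(t-1)/q}.$$
Write $\operatorname{clip}$ for truncation to $[-1,1]$. Set $\hat Q_{T+1}=0$, and for $t=T,\dots,1$ do the following.

1. Form $Z_t=Y_t+\max_a\hat Q_{t+1}(H_{t+1},a)$. Let $\hat\theta_t$ be its Dantzig selector at level $r_t/\kappa$.
2. Start from $v=0$. A test is now a product of at most $q-1$ terms, each a feature $\phi_{tj}$ or $\operatorname{clip}(v)$. While some test has $|\hat E[\chi(Z_t-\Phi_t^{\mathsf T}\hat\theta_t-r_tv)]|>2\gamma r_t$, add $\pm\gamma\chi$ to $v$, using the sign of the estimate.
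3. Set $\hat Q_t=\operatorname{clip}\{\Phi_t^{\mathsf T}\hat\theta_t+r_t\operatorname{clip}(v)\}$.

The estimated rule maximizes $\Phi_t^{\mathsf T}\hat\theta_t$. Interactions enter only the pseudo-outcomes, so the DTR itself remains linear.

**Theorem 2.** *Suppose that (A1), (A2) and (B) hold. The $p_t$ may be unknown. Let $q\ge2$ be even and $\varepsilon\in(0,1]$. For some $K\le(2s/\tau)^{Cq}$, calibrated Q-learning with tolerance $\varepsilon/\{K(eS)^{T/q}\}$ makes at most $KTJ^q$ queries in at most $KT$ rounds, and has regret at most $\varepsilon$. After enlarging $K$, a sample of*
$$n\ge KT(eS)^{2T/q}\varepsilon^{-2}\log(JT/\alpha)$$
*patients suffices with probability at least $1-\alpha$.*

Thus higher-order terms improve the guarantee even when the linear model is exactly correct.

## 5. The trade-off cannot be avoided

The trials in our lower bound also satisfy a discreteness condition.

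(D) At each stage, any set of at most $2s$ features has finitely many joint values, each with probability at least $\mu>0$.

**Theorem 3.** *Let $q\ge2$ and $T\ge2$ be integers, let $J\ge Cq^4$, and let $0<\varepsilon\le cq^{-3}$. There is a family of trials with two treatments and fair-coin randomization for which the following hold.*

*(i) With a common dictionary, every trial satisfies (A1), (A2), (B) and (D), where $s\le Cq^2$, $\tau\ge cq^{-5}$, and $\mu$ depends only on $q$. With the centered part of that dictionary, it satisfies (A1)–(A4) with $\omega=0$ and $b=1$.*

*(ii) Suppose a statistical query procedure of cost at most $J^q$ has regret at most $\varepsilon$ with probability at least $1/2$, for every trial in the family and all valid answers. Then*
$$\zeta^{-2}\ge\frac{c\,e^{cT/q}}{q^2\varepsilon^2}.$$

This obstruction is computational. The next result adapts the pairwise comparison of Xie and Jiang (2021).

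**Proposition 1.** *Under (A1), (B) and (D), an exhaustive search attains regret $\varepsilon\in(0,1]$ with probability at least $1-\alpha$ when $n\ge Cs\mu^{-1}T^5\varepsilon^{-2}\log\{JT/(\mu\alpha)\}$.*

*Proof.* Put $x=\varepsilon/(4T^2)$ and $x_t=(T-t+1)x$. Use a separate batch of $\lfloor n/T\rfloor$ patients at each stage. Suppose that $|\hat Q_{t+1}|\le1$ and $\|\hat Q_{t+1}-Q^o_{t+1}\|_\infty\le x_{t+1}$, and form $Z_t$ as in Section 4.

A *cell* is a joint value of a set of at most $2s$ features. There are at most $(J+1)^{2s}/\mu$ cells. By the Chernoff and Hoeffding inequalities, with probability at least $1-\alpha/T$, every cell average of $Z_t$ is within $x$ of its expectation.

Call an $s$-sparse $\theta$ with $\|\theta\|_1\le1$ *feasible* if $\Phi_t^{\mathsf T}\theta$ is within $x_t$ of the cell average on every cell whose feature set contains the support of $\theta$. The true $\theta_t$ is feasible. Applying the definition to the union of two supports shows that any two feasible functions differ by at most $2x_t$. Their pointwise midrange $\hat Q_t$ is therefore within $x_t$ of $Q_t^o$, which continues the induction.

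By (3.1), acting on any feasible vectors gives regret at most $4\sum_tx_t\le\varepsilon$. ∎

Now fix the parameters of Theorem 3, with $S=2$ and $\varepsilon=cq^{-3}$. Consider procedures of cost at most $J^q$ that attain regret $\varepsilon$ with probability at least $1/2$. Let $n_Q$ be their smallest effective sample size under the assumptions of Theorem 2. Define $n_A$ likewise under the assumptions of Theorem 1 with $\omega=0$.

**Corollary 1.** *For $q\ge C$, for $T$ sufficiently large given $q$, and for $J\ge e^T$,*
$$\frac{cT}{q}\le\log n_Q\le\frac{CT}{q},\qquad\quad \frac{cT}{q}\le\log n_A\le\frac{CT\log q}{q^{1/3}}.$$

*Proof.* Theorem 3 gives both lower bounds. For $n_Q$, apply Theorem 2 with the even member of $\{q-1,q-2\}$. For $n_A$, apply Theorem 1 with $L=\lfloor cq^{1/3}\rfloor$, so that its exponent is at most $q-1$ and $G\le q^C$. In both cases the remaining factors in the cost are at most $e^T\le J$ for large $T$. ∎

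When $\log J$ is of order $T$ and $q$ is fixed, $O(T^6)$ patients therefore suffice on the hard family. Statistical query procedures of cost $J^q$ need an exponential effective sample size.

## 6. Conclusion

Under the assumptions of Theorem 1, the factors $S^T$ and $(T!)^2$ are not inherent to tractable regression-based learning. Calibration reduces the growth to $e^{\delta T}$ for any $\delta>0$ without a model for the main effects. For statistical query procedures that must cover the trials of Theorem 3, the exponent of the cost has to grow at least like $1/\delta$.

Three limitations remain. For contrast models we have not closed the gap between the exponents $\delta^{-1}$ and $\delta^{-3}$. The lower bound applies to statistical query procedures rather than to all algorithms. Finally, the constants are far too large for the procedures to be used as stated, and practical versions would have to be developed.

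## Appendix A: Proof of Theorem 1

The proof is an induction over blocks. Its main step is Lemma 3, which shows that calibration loses only a factor of order $L$ over a whole block.

**Lemma 2.** *Assume (A2). Let $\theta$ be $s$-sparse with $\|\theta\|_1\le1$ and $\|\Sigma_t\theta-E[Z\Phi_t]\|_\infty\le z$. Suppose all entries of $\Sigma_t$ and $E[Z\Phi_t]$ are estimated within $z$. Then the Dantzig selector $\tilde\theta$ at level $z$ satisfies $\|\tilde\theta\|_1\le1$ and $\|\tilde\theta-\theta\|_1\le32sz/\tau$.*

*Proof.* The vector $\theta$ is feasible, so $\|\tilde\theta\|_1\le\|\theta\|_1$. Thus $v=\tilde\theta-\theta$ satisfies $\|v\|_1\le2$, $\|v\|_1^2\le4s\|v\|_2^2$ and $\|\Sigma_tv\|_\infty\le6z+2z$. Combine these with $\tau\|v\|_2^2\le\|v\|_1\|\Sigma_tv\|_\infty$. ∎

We use the Jackson kernel (DeVore and Lorentz (1993), Chapter 7). For each $D\ge1$ there is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $D$. Its first absolute moment is at most $C_J/D$, where $C_J\ge1$ is absolute.

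Let $\vartheta$ have this density, and put $\Upsilon(z)=\cos(\arccos z+\vartheta)$ for $|z|\le1$. Then $E|\Upsilon(z)-z|\le C_J/D$. For bounded $f$, the function $Ef(\Upsilon(z))$ is an even trigonometric polynomial in $\arccos z$. It is therefore a polynomial in $z$ of degree at most $D$.

**Constants.** Put
$$D=\lceil400C_JSL\rceil,\qquad d=2LSD,\qquad q=36L(d+2),$$
$$\Lambda_0=CL^2\sqrt{s/\tau},\qquad \Lambda=4(67s/\tau)^L(1+\Lambda_0),\qquad \kappa_t=3\cdot9^{t_2-t}\Lambda,$$
$$K_1=2400\cdot9^L\Lambda,\qquad N_0=\lceil20K_1\rceil .$$
Below, $K$ and $K_2$ denote quantities that depend only on $L$, $S$ and $s/\tau$, polynomially in the last. We take $x_0=\varepsilon/(KG^{T/L})$ with $K$ large enough that $K_1x\le1$ in every block. By assumption $\omega\le x_0$. Note that $G\ge2$, because (A2) and (A4) imply $b\ge\sqrt\tau/2$.

**Induction hypothesis.** At the start of a block, write $\Delta=\Delta_{t_2+1}$. We assume
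$$\|\Delta\|_q\le x,\qquad 2\sum_{t>t_2}\|U_t^o-\Phi_t^{\mathsf T}\hat\theta_t\|_\infty\le\Lambda_0x.\tag{A.1}$$
This is trivial for the last block. By (3.4) it implies $\|\Delta\|_\infty\le\Lambda_0x$.

**The pilot.** The features are centered, so $E[\tilde Y_t\Phi_t]=E[(U_t^o-\Gamma_t)\Phi_t]$. Lemma 2 therefore applies at any level $z_t\ge x+\|\Delta_{t+1}\|_\infty$. Take $z_{t_2}=(1+\Lambda_0)x$ and $z_{t-1}=67sz_t/\tau$, which is admissible by (3.4) and Lemma 2. This gives
$$\|\tilde\theta_t-\theta_t\|_1\le\Lambda x/4,\qquad\|B_t-\tilde u_t\|_\infty\le\Lambda x.\tag{A.2}$$

**Termination of calibration.** At every moment of Step 2, (3.2), (3.4) and (A.2) give
$$|\tilde Q_t(a)-\tilde Q_t(1)-\tilde u_t(a)|\le3\Lambda x+4\sum_{r=t+1}^{t_2}(\Lambda+\kappa_r)x\le\kappa_tx .$$
Hence clipping cannot increase $|\rho_t(a)|$, and $|\rho_t(a)|\le2\kappa_tx$.

The integrand in (2.1) is bounded by $CST$. Tolerance $\gamma x_0/(CST)$ thus estimates (2.1) within $\gamma x$. An update at stage $t$ then lowers $\sum_aE\rho_t(a)^2$ by at least $\gamma^2x^2$, and it leaves all later residuals unchanged.

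So stage $t$ is updated at most $4S\kappa_t^2/\gamma^2$ times between updates of later stages. There are at most $(1+4S\kappa_{t_1}^2/\gamma^2)^L$ updates in the block. At termination,
$$|E[\chi\rho_t(a)]|\le3\gamma x\quad\text{for every stage-}t\text{ test }\chi\text{ and every }a.\tag{A.3}$$

Let $e_t(a)$ be the blip of $\Phi_t^{\mathsf T}\theta_t$ minus the calibrated $u_t(a)$. By (A.2), $e_t(a)/x$ is a linear combination of features and of $(u_t-\tilde u_t)(a)/(\kappa_tx)$. The absolute coefficients sum to at most $K_1$.

**Lemma 3.** *If $\gamma\le1/K_2$ for a suitable $K_2$, then $\|\max_a|e_t(a)|\,\|_2\le2400Lx$ at every stage of the block.*

*Proof.* We will apply (A.3) to polynomials in the $e_r(a)/x$ of degree less than $q$, multiplied by the other factors allowed in a test. Their coefficients will depend only on the label and will be bounded independently of $\gamma$. The number of labels is also independent of $\gamma$. We may therefore choose $K_2$ so that the residual terms total at most $x^q$ in Step 1 and at most $x^k$ in Steps 3–5.

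*Step 1: a crude bound.* Multiply (3.2) by $e_t(a)^{q-1}$ and take expectations. We have $\|\Gamma_t(a)\|_q\le S^{1/q}\|\Delta_{t+1}\|_q$ and $S^{1/q}\le2$. Hölder's inequality and (A.3) yield
$$\|e_t(a)\|_q\le4\|\Delta_{t+1}\|_q+3x .$$
By (3.4), $\|\Delta_t\|_q\le\|\Delta_{t+1}\|_q+4\max_a\|e_t(a)\|_q+4x$. Induction within the block gives $\|e_t(a)\|_q\le33^Lx$.

*Step 2: choosing a moment.* Let $\mathcal E$ consist of the variables $|e_t(a)|$, for $t$ in the block and $a\ne1$, together with
$$\Xi=1200L(x+|\Delta|).$$
Put $\bar x=1200Lx$, $m_k=\sum_{\xi\in\mathcal E}E\xi^k$ and $y_k=m_{k+1}/m_k$. By Cauchy–Schwarz, $y_k$ is nondecreasing. Also $y_k\le K_1x$, $m_k\ge\bar x^k$ and $m_0\le LS$. Thus
$$y_{d+2}\ge(m_{d+2}/m_0)^{1/(d+2)}\ge\bar x/2.$$

There is a $j\in\{1,\dots,18L-1\}$ with $y_{(j+1)(d+2)}\le2y_{j(d+2)}$. Otherwise $y_{q/2}\ge2^{18L-2}\bar x$, and then $m_q\ge m_{q/2}\,y_{q/2}^{q/2}$ would give $m_q^{1/q}\ge2^{9L-1}\bar x$. This contradicts the bound $m_q^{1/q}\le4\cdot33^L\bar x$ from Step 1.

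Fix this $j$, and set $k=j(d+2)+2$, $y=y_{k-2}$ and $R=8y$. Then $k$ is even, $k+d\le q/2$, $\bar x/2\le y\le K_1x$, and
$$y^2m_{k-2}\le ym_{k-1}\le m_k,\qquad m_{k+d+1}\le(2y)^{d+1}m_k.\tag{A.4}$$

*Step 3: a polynomial regime.* At stage $r$, suppose first that all $|e_r(a)|\le R$. Let $\pi_r(a)$ be the probability that $a$ maximizes
$$-x\min\{\lfloor g_r(a)/x\rfloor,N_0\}+R\,\Upsilon_a(e_r(a)/R),$$
where the $\Upsilon_a$ are independent copies of $\Upsilon$ and ties are broken in a fixed order.

Given the label, $\pi_r(a)$ is a polynomial in $e_r/R$ of degree at most $SD$. It is bounded by one on the unit cube, so its coefficients are bounded in terms of $S$ and $D$. We use the same polynomial outside the cube. The identity $\sum_a\pi_r(a)=1$ persists there, although the terms may be negative.

Since $N_0x>2R$, the cap $N_0$ does not change the maximizer. Rounding and misspecification together move each score by at most $3x$. Inside the cube we therefore have
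$$\sum_a\pi_r(a)g_r^o(a)\le2SC_JR/D+6x.\tag{A.5}$$
Let $\xi_*=\max_{\xi\in\mathcal E}\xi$. A polynomial of degree at most $m$ that is bounded by one on $[-1,1]$ is bounded by $(2|z|)^m$ for $|z|\ge1$, by the extremal property of Chebyshev polynomials. Applying this along a ray gives
$$|\pi_r(a)|\le(2\xi_*/R)^{SD}\qquad\text{when }\xi_*>R.\tag{A.6}$$

*Step 4: telescoping.* Fix $e=e_t(a_0)$, and let $\psi$ be either of the nonnegative polynomials
$$\psi_\pm=e^{k-2}(y\pm e)^2/(4y).$$
They satisfy $\psi_+-\psi_-=e^{k-1}$ and $\psi_++\psi_-=(ye^{k-2}+e^k/y)/2$. For a treatment $a$, define
$$w=\frac{1_{A_t=a}}{p_t(a)}\prod_{r=t+1}^{t_2}\frac{\pi_r(A_r)}{p_r(A_r)},\qquad l_r=\sum_{a'}\pi_r(a')\{g_r^o(a')-g_r(a')\}.$$
The partial products of $w$ form a martingale, because each $\pi_r$ sums to one. Average (3.3) under $\pi_r$ and telescope over $r$. This gives
$$E[\psi\Gamma_t(a)]=E\Big[\psi w\Big(\Delta+\sum_{r=t+1}^{t_2}l_r\Big)\Big]+\text{residual terms}.\tag{A.7}$$
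The residual term at stage $r$ is $E[\psi w_{r-1}\sum_{a'}(\pi_r-p_r)(a')\rho_r(a')]$, where $w_{r-1}$ is the partial product. The multiplier of $\rho_r(a')$ has degree at most $k+d$, so (A.3) applies to it.

On $\{\xi_*\le R\}$, the weight $w$ agrees with the weight of the actual randomized regime obtained by clipping each $e_r/R$. Hence $w\ge0$ there, and $E[\psi w1_{\xi_*\le R}]\le E\psi$. By (A.5) and $\Xi\le R$, the term in parentheses in (A.7) is at most $R/100$ on this event.

On the complementary event we have $\psi\le\xi_*^k/y$ and $|g_r^o-g_r|\le3\xi_*$. By (A.6) and (A.4), its contribution has magnitude at most
$$4LS^{L+1}(2/R)^d\,m_{k+d+1}/y\le8LS^{L+1}2^{-d}m_k .$$

For a lower bound, repeat (A.7) with $\pi_r$ concentrated on the maximizer of $u_r$. The label records this maximizer, so (A.3) again applies. Now $w\ge0$ and $l_r\ge0$ everywhere, and we treat $\Delta$ as before. Together the two bounds give
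$$|E[\psi\Gamma_t(a)]|\le\frac R{100}E\psi+8LS^{L+1}2^{-d}m_k+|\text{residual terms}|.\tag{A.8}$$

*Step 5: absorption.* Multiply (3.2) by $e_t(a)^{k-1}$, take expectations, and sum over $t$ and $a\ne1$. By (A.4), the sum of the terms $E(\psi_++\psi_-)$ is at most $m_k/y$. Applying (A.8) to $\Gamma_t(a)$ and $\Gamma_t(1)$ gives
$$\sum_{t,a}Ee_t(a)^k\le0.16\,m_k+32L^2S^{L+2}2^{-d}m_k+2xm_{k-1}+x^k\le\frac{m_k}2 .$$
Here we used $d\ge800S^2L^2$, $y\ge600Lx$ and $m_k\ge\bar x^k$. It follows that $\sum_{t,a}Ee_t(a)^k\le E\Xi^k\le(2400Lx)^k$. This proves the lemma. ∎

**The projection.** Fix $\gamma=1/K_2$. Lemma 3 gives $\|u_t^c-\Phi_t^{\mathsf T}\theta_t\|_2\le CLx$. By (A.2), $\theta_t$ lies in the least squares constraint set.

Write the objective in terms of $(\theta-\tilde\theta_t)/x$ and $(u_t^c-\Phi_t^{\mathsf T}\tilde\theta_t)/x$. These are bounded by $K_1$, in $l_1$ norm and supremum norm respectively. Our tolerance therefore estimates the objective uniformly within $x^2$. To keep it convex, replace $\hat\Sigma_t$ by a nearest positive semidefinite matrix in the entrywise maximum norm, which at most doubles its error.

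Any solution $\theta'$ within $x^2$ of the optimum satisfies $\|\Phi_t^{\mathsf T}(\theta'-\theta_t)\|_2\le CLx$. Keeping the $s$ largest coefficients at most doubles the Euclidean error. By (A2),
$$\|\hat\theta_t-\theta_t\|_2\le CLx/\sqrt\tau .$$
This difference is $2s$-sparse. After the working blips are replaced, (A4) and (3.4) give
$$\|\Delta_{t_1}\|_q\le x+2L\{S^{1/q}\,bq\,CLx/\sqrt\tau+x\}\le Gx .$$
The block adds at most $2L\{\sqrt{2s}\,CLx/\sqrt\tau+x\}\le\Lambda_0x$ to the second quantity in (A.1). Hence (A.1) holds for the preceding block.

At the end, (3.1) bounds the regret by $2\Lambda_0G^{T/L}x_0\le\varepsilon$. Each block uses at most $K$ rounds and $KJ^q$ queries. The working blips are evaluated by replaying their updates, and the remaining steps are linear or convex programs. The sample size follows from the batching described in Section 2. ∎

## Appendix B: Proof of Theorem 2

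Put $x_t=r_t/\kappa$, and use tolerance $\gamma^2x_T$. Let $\bar Q_t=E[Z_t\mid H_t,A_t]$. We prove by backward induction that
$$\|\bar Q_t-Q_t^o\|_q\le x_t.\tag{B.1}$$
The left side is zero when $t=T$.

Assume (B.1) at stage $t$. Lemma 2 gives $\|\hat\theta_t-\theta_t\|_1\le r_t$. Define
$$f=\Phi_t^{\mathsf T}(\theta_t-\hat\theta_t)/r_t,\qquad m=(\bar Q_t-\Phi_t^{\mathsf T}\hat\theta_t)/r_t .$$
The coefficient vector of $f$ has $l_1$ norm at most one. Also $\|m-f\|_q\le1/\kappa$ and $\|m\|_2\le2$.

During the first $4/\gamma^2$ updates we have $|v|\le4/\gamma$. The queried functions are then bounded by $7/\gamma$, so they are estimated within $\gamma r_t$. Each update lowers $\|m-v\|_2^2$ by at least $\gamma^2$. The loop therefore stops within $4/\gamma^2$ updates. At that point $|E[\chi(m-v)]|\le3\gamma$ for every test.

Let $\bar v=\operatorname{clip}(v)$. The function $(\bar v-f)^{q-1}$ is a combination of tests whose absolute coefficients sum to at most $2^{q-1}$. Since $|f|\le1$ and $q$ is even, $(v-\bar v)(\bar v-f)^{q-1}\ge0$. Thus
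$$\|\bar v-f\|_q^q\le E[(v-f)(\bar v-f)^{q-1}]\le\kappa^{-1}\|\bar v-f\|_q^{q-1}+3\gamma2^{q-1}.$$
By the choice of $\gamma$, this implies $\|\bar v-f\|_q\le(1+1/q)/\kappa$. Hence $\|\hat Q_t-Q_t^o\|_q\le e^{1/q}x_t$.

Positivity and Jensen's inequality now give
$$\|\bar Q_{t-1}-Q_{t-1}^o\|_q\le\big\|\max_a|(\hat Q_t-Q_t^o)(H_t,a)|\,\big\|_q\le(eS)^{1/q}x_t=x_{t-1},$$
which completes the induction.

By (3.1), the regret is at most $2\sum_tr_t\le2(q+1)r_1\le\varepsilon$. Each stage has at most $2+4/\gamma^2$ rounds, and each round has at most $(2J)^q$ queries. ∎

## Appendix C: Proof of Theorem 3

We first construct quadratic Q-functions that grow geometrically under backward induction. The growth is supplied by outcomes whose means contain only interactions of high order.

Let $k=c_0q$, where $c_0$ is a large absolute multiple of $16$. Put $\ell=2k+1$ and $\eta=1/(8\ell)$. For $z\in\{\pm1\}^k$ and $I\subseteq\{1,\dots,k\}$, write $z_I=\prod_{i\in I}z_i$.

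A *menu* is a pair $M=(M(1),M(2))$ of polynomials in $z$ of degree at most two. We write $\max M$ for their pointwise maximum.

**Lemma 4.** *There is a finite set $\mathcal M$ of menus such that every entry $F$ of every menu satisfies*
$$F=(1-2\eta)\,E_{M\sim\nu_F}\max M+c_F+R_F .\tag{C.1}$$
*Here $\nu_F$ is a distribution on $\mathcal M$, $c_F$ is a constant, and $R_F$ lies in the span of $\{z_I:|I|>4q\}$. All $F$, $c_F$ and $R_F$ are bounded in absolute value by $\Lambda=Ck$. The set $\mathcal M$ contains $(z_1,-z_1)$. It also contains a menu $(F^*,0)$ in which every coefficient of $F^*$ of degree at most two is at least $4/k$.*

*Proof.* Put $D=k/16$. Let $v$ range over $\{-1,0,1\}^k$ and $w$ over $\{\pm1\}^k$. We build a cycle of $\ell$ layers. Layer $0$ consists of the functions $\langle v,z\rangle$.

*Layers $1$ to $k$.* Let $g(y)=(y+k+2D-1)^2/(2k)$. Layer $i$ consists of the functions
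$$F_i=\sum_{j>i}v_jz_j+g\Big(k-i+\sum_{j\le i}w_jz_j\Big).$$
For $i=0$ this formula gives $\langle v,z\rangle$ plus a constant.

Consider the menu with entries $v_iw_i+F_i$, for $w_i=\pm1$. The choice $w_i=z_i$ has value $F_{i-1}$. It exceeds the other choice by
$$2v_iz_i+\frac2k\Big(2k-i+2D-1+\sum_{j<i}w_jz_j\Big).$$
This is nonnegative when $\sum_{j<i}w_jz_j\ge-D$. On that event, $F_{i-1}$ is the maximum of the menu.

*Layers $k+1$ to $2k$.* Let the $\xi_j$ be independent, each equal to $w_jz_j$ or to $1$ with probability $1/2$. Layer $k+i$ consists of the quadratics
$$\Psi_i^w(z)=\frac2k\,E\Big(D+\sum_{j\le i}w_jz_j+\sum_{j>i}\xi_j\Big)^2 .$$
With $y=\langle w,z\rangle$, the sum of all the $\xi_j$ has mean $(k+y)/2$ and variance $(k-y)/2$. Hence $\Psi_0^w$ differs from $F_k=g(y)$ by a constant.

Let $w'$ be $w$ with its $i$th sign reversed. When $\sum_{j\ne i}w_jz_j\ge-D$, the larger of $\Psi_i^w$ and $\Psi_i^{w'}$ is the one whose $i$th sign equals $z_i$. On that event,
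$$\Psi_{i-1}^w=\tfrac12\max(\Psi_i^w,\Psi_i^w)+\tfrac12\max(\Psi_i^w,\Psi_i^{w'}).$$

*Closing the cycle.* We have $\Psi_k^w=2(y+D)^2/k$. On $|y|\le D$ this is convex in $y$, with slope between $0$ and $1/2$. On that event it therefore equals a constant plus $\sum_uc_u\max(y-u,0)$, with integers $|u|\le k$, weights $c_u\ge0$, and $\sum_uc_u\le1/2$. The entries of these menus are layer-$0$ functions plus constants. The factor $1/2$ is the gain from one cycle.

*Removing low-order errors.* Each identity above holds everywhere after adding an error $W(z)$ with $|W|\le Ck$. By Hoeffding's inequality, $W$ vanishes outside a set of uniform probability at most $2e^{-k/512}$. Every Fourier coefficient of $W$ is thus at most $Cke^{-k/512}$ in magnitude.

We claim that each $\pm z_I$ is a constant plus a nonnegative combination of functions $\max(\langle v,z\rangle-u,0)$, with integers $|u|\le k$ and total weight at most $2k$. It suffices to write $\pm z_I$, up to a constant, as an average of convex functions of $\langle v,z\rangle$ with slopes in $[-k,k]$.

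This is clear for $|I|=1$. For $|I|=2$, use $\pm z_iz_j=|z_i\pm z_j|-1$. For $|I|\ge3$, choose $v$ uniformly among the sign vectors supported on $I$ whose product is the desired sign. Its nonzero coordinates are pairwise independent, so
$$E_v\Big[\prod_{i\in I}v_iz_i+\tfrac12\langle v,z\rangle^2\Big]=\pm z_I+\tfrac12|I| .$$
The bracket is a function of $\langle v,z\rangle$ on a grid of spacing two. Its second differences are $4\pm4\ge0$, and its slopes are at most $|I|$ in magnitude. This proves the claim.

The part of $W$ of degree at most $4q$ can therefore be represented by layer-$0$ menus of total weight at most
$$Ck^2\Big(\frac{ek}{4q}\Big)^{4q}e^{-k/512}\le\frac1{8\ell},$$
provided $c_0$ is large enough.

*Spreading the gain.* Multiply the functions and menus of layer $i$ by $a_i=(1-1/(2\ell))^{-i}$, and note that $a_\ell\le2$. Every step of the cycle now has weight at most $1-1/(2\ell)$. The correction adds at most $1/(4\ell)$, so the total is at most $1-2\eta$. Adding weight on the menu $(0,0)$ makes it exactly $1-2\eta$.

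Let $\mathcal M$ contain all the menus used, together with $(z_1,-z_1)$ and $(F^*,0)$, where $F^*=a_{2k}\Psi_k^{(1,\dots,1)}$. Each entry is a scaled layer function plus a constant, so (C.1) holds. All entries are $O(k)$. Since $R_F$ has mean zero, $c_F$ and $R_F$ are $O(k)$ as well. ∎

**The trials.** Choose a prime $N$ between $\sqrt J/(4k)$ and $\sqrt J/(2k)$. We may assume $J\ge(4k)^4$, so that $N\ge J^{1/4}\ge4k$.

Let $\mathcal C$ be the set of vectors $\sigma=(f(1),\dots,f(k))$, where $f$ is a polynomial over $\mathbb F_N$ of degree at most $4q$. Then $|\mathcal C|=N^{4q+1}\ge NJ^q$, and distinct members agree in at most $4q$ places. If $\sigma$ is uniform on $\mathcal C$, then $\sigma_1$ is uniform on $\mathbb F_N$.

The state at stage $t$ is a matrix $X_t\in\{\pm1\}^{k\times N}$ together with a menu $M_t$. Both are observed. Put $z^\sigma(X)=(X_{i,\sigma_i})_{i\le k}$.

A *fresh state* has $X$ uniform and, independently, $M\sim\nu_0$. Here $\nu_0$ gives weight $1/3$ each to $(z_1,-z_1)$, to $(F^*,0)$, and to the uniform distribution on $\mathcal M$. Let $\bar v$ be the mean of $(\max M)(z^\sigma(X))$ in a fresh state. It does not depend on $\sigma$. Set
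$$\beta_t=6\varepsilon\Big(\frac{1-2\eta}{1-\eta}\Big)^{t-1}\le6\varepsilon e^{-\eta(t-1)} .$$

Under the law $P_\sigma$, the first state is fresh and every $A_t$ is a fair coin. Write $F=M_t(A_t)$, $z=z^\sigma(X_t)$ and $b_t=\beta_tc_F-\eta\beta_{t+1}\bar v$. For $t<T$, the transition is as follows.

- With probability $1-\eta$, set $Y_t=b_t$, keep $X_t$, and draw $M_{t+1}\sim\nu_F$.
- With probability $\eta$, *restart*. Set $Y_t=b_t+\xi_t/2$, where $\xi_t=\pm1$ has mean $\mu_t^\sigma=2\beta_tR_F(z)/\eta$, and draw an independent fresh state.

Finally, $Y_T=\pm1$ has mean $\beta_TF(z)$. For $\varepsilon\le cq^{-3}$ these distributions exist, $|Y_t|\le1$, and
$$\sum_t(2\beta_t\Lambda/\eta)^2\le\log2 .\tag{C.2}$$
Equation (C.1) and backward induction give
$$Q_t^o(H_t,a)=\beta_t\,M_t(a)(z^\sigma(X_t)).$$

**Proof of (i).** Let $\bar M=(M(1)+M(2))/2$. For each $|I|\le2$ and each $j\in\mathbb F_N^I$, form $\prod_{i\in I}X_{t,i,j_i}/\Lambda$. Multiply it by the coefficient of $z_I$ in $\bar M_t$ to obtain a main effect feature. Multiply it instead by the coefficient of $z_I$ in $M_t(a)-\bar M_t$ to obtain a centered feature.

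There are at most $2k^2N^2\le J$ features, all bounded by one. The coefficient in $Q_t^o$ is $\beta_t\Lambda$ when $j$ is the restriction of $\sigma$ to $I$, and zero otherwise. Thus $s\le2k^2$ and $\|\theta_t\|_1\le1$.

The matrix $X_t$ is uniform and independent of $(M_t,A_t)$, and $A_t$ is fair, so the Gram matrix is diagonal. At each stage, $(F^*,0)$ occurs with probability at least $\eta/3$. Every diagonal entry is therefore at least $(\eta/3)\{2/(k\Lambda)\}^2\ge cq^{-5}$.

Given $(M_t,A_t)$, a combination of centered features with coefficient vector $v$ is a quadratic in independent signs, with $L^2$ norm at most $\|v\|_2$. Its $L^m$ norm is at most $(m-1)\|v\|_2$ for $m\ge2$ (O'Donnell (2014), Theorem 9.21). This gives (A4) with $b=1$.

Any $2s$ features are determined by $M_t$, $A_t$ and at most $4s$ signs. This gives (D) with $\mu=\eta2^{-4s}/(6|\mathcal M|)$.

**Proof of (ii).** Let $P'_\sigma$ be $P_\sigma$ with $Y_T$ replaced by a fair sign. Let $P_0$ be the law in which all the $\xi_t$ are fair as well. It does not depend on $\sigma$. Suppose that $\zeta\ge2\Lambda\beta_T$. Then every query satisfies
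$$|E_\sigma f-E'_\sigma f|\le\zeta/2.\tag{C.3}$$

The likelihood ratio of $P'_\sigma$ to $P_0$ is $\mathcal L_\sigma=\prod(1+\xi_t\mu_t^\sigma)$, where the product runs over the restart times. Condition on the menus, treatments and restart times. The matrices used at distinct restart times are then independent and uniform. Hence
$$E_0[\mathcal L_\sigma\mathcal L_{\sigma'}]=E_0\prod\big(1+E_X[\mu_t^\sigma\mu_t^{\sigma'}]\big).$$

Every monomial of $R_F$ involves more than $4q$ coordinates. For $\sigma\ne\sigma'$, the functions $\mu_t^\sigma$ and $\mu_t^{\sigma'}$ therefore have no monomial of $X$ in common, and the expectation above equals one. For $\sigma=\sigma'$ it is at most two, by (C.2).

The functions $\mathcal L_\sigma-1$ are thus orthogonal, with norms at most one. By Bessel's inequality, each query has $|E'_\sigma f-E_0f|>\zeta/2$ for at most $4\zeta^{-2}$ values of $\sigma$.

Fix the internal randomness of the procedure, and answer every query with $E_0f$. The cost is at most $J^q$. By (C.3), these answers are valid for all but $4J^q$ values of $\sigma$, which is a fraction at most $4/N$ of $\mathcal C$. The resulting DTR does not depend on $\sigma$.

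On the first-stage menu $(z_1,-z_1)$, let $h(X)\in[-1,1]$ be this DTR's probability of choosing treatment $1$ minus its probability of choosing treatment $2$. Its regret under $P_\sigma$ is at least
$$\tfrac13\beta_1\{1-E[h(X)X_{1,\sigma_1}]\}.$$
Regret at most $\varepsilon$ therefore requires $E[h(X)X_{1,\sigma_1}]\ge1/2$. By Bessel's inequality, this holds for at most four values of $\sigma_1$.

For each $\sigma$, let the oracle return $E_0f$ whenever that answer is valid, and $E_\sigma f$ otherwise. Averaged over $\sigma$ and the internal randomness, the success probability is at most $8/N<1/2$. A successful procedure must therefore have
$$\zeta<2\Lambda\beta_T\le12\Lambda\varepsilon e^{-\eta(T-1)}.$$
Since $\Lambda\le Cq$ and $\eta\ge c/q$, this proves (ii). ∎
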